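# Finite Sample Identifiability of Constant Modulus Sources by Counting Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**—Leshem, Petrochilos, and van der Veen proved that a noise-free, full-column-rank mixture of $d$ constant modulus sources is identifiable whenever its samples are persistently exciting. They also showed that for independent continuous-alphabet symbols this occurs with probability 1 after $d(d-1)+1$ samples. We give a short proof of both statements. It rests on one observation: random symbols are algebraically independent, so an equation with $k$ parameters cannot be satisfied by more than $k$ samples. Under the same assumptions, this observation shows that $2d$ samples also suffice. For uniform phases, the smaller of the two sample sizes is optimal. We add an exponential bound on the failure probability for independent, uniform $L$-PSK symbols with $L\ge3$.

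**Index Terms**—Algebraic independence, blind source separation, constant modulus signals, identifiability, persistence of excitation.

## I. Introduction

Many blind receivers use the fact that the transmitted signals have constant modulus (CM) [1], [2]. For antenna arrays, van der Veen and Paulraj [3] turned the CM conditions into a linear system and obtained an analytic separation algorithm. Such methods presuppose that the data admit only one factorization with CM sources, apart from the order and phases of the sources. A comparison of equations and unknowns in [3] suggested that roughly $2d$ samples ensure this for $d$ sources. That comparison is not a proof, since the equations could be dependent.

Leshem, Petrochilos, and van der Veen [4] gave a rigorous result. Their Theorem 4 derives identifiability from a rank condition on the linear system, called persistence of excitation. Their Lemma 5 shows that $d(d-1)+1$ independent samples of independent continuous-alphabet sources satisfy this condition with probability 1. Most of the work lies in that lemma, which forms a quadratic equation in one source, allots samples to its coefficients, and recurses on the number of sources. Later, Jiang and Sidiropoulos [5] gave a necessary and sufficient condition for uniqueness, and Yao and Giannakis [6] studied local and global identifiability.

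Counts of parameters have been made rigorous in neighboring problems. These include phase retrieval [7], structured matrix factorization [8], and recovery from generic measurements [9]–[11]. Those arguments use the dimension theory of algebraic, semialgebraic, or analytic sets. Transcendence degrees have also been used to bound the number of experiments needed to identify a differential equation [12].

This note counts parameters at the true source matrix. Suppose that all $N$ samples obey one equation with $k$ parameters. Then the $Nd$ source symbols depend algebraically on only $k+N(d-1)$ numbers, and for random symbols this forces $N\le k$. Taking $k=d(d-1)$ gives the result of [4], and taking $k=2d-1$ gives the sample size proposed in [3]. The proof needs no recursion on the sources, no determinant, and no study of the geometry of the solution set. Its algebraic input is the Steinitz exchange lemma, which is proved in one paragraph in the Appendix.

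The linearization is from [3], [4], and the row-by-row test for uniqueness is from [4], [5]. Representing a generic point by algebraically independent coordinates is a classical device. Our contribution is the short proof obtained by applying it to the CM equations.

Section II states the problem, and Section III completes the proof of the main theorem. Two supplements follow: Section IV shows that the sample size is optimal, and Section V treats finite alphabets.

## II. The Identification Problem

Let $\mathbb T$ denote the complex unit circle. We observe

$$x(n)=As(n),\qquad s(n)\in\mathbb T^d,\qquad n=1,\dots,N,$$

where $A\in\mathbb C^{p\times d}$ is assumed throughout to have full column rank. In matrix form, $X=AS$. The mixture is *identifiable* if every factorization $X=BZ$ with $B\in\mathbb C^{p\times d}$ and $Z\in\mathbb T^{d\times N}$ satisfies

$$Z=P\Lambda S,\qquad A=BP\Lambda$$

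for a permutation matrix $P$ and a diagonal unitary matrix $\Lambda$.

We call the sources *continuous* if the $Nd$ symbols $s_i(n)$ are independent random variables, none of which takes any single value with positive probability. This includes the continuous-alphabet model of [4]. The symbols need not be identically distributed or have densities.

Let $\mathcal F$ be the space of Laurent polynomials

$$f(z)=\alpha_0+\sum_{i\ne j}\alpha_{ij}\,z_i/z_j ,$$

which has dimension $d(d-1)+1$. We say that $f$ *annihilates* $S$ if $f(s(n))=0$ for all $n$.

As in [4], $S$ is *persistently exciting* if the matrix $\Psi$ with rows $[\,1,\ (s_i(n)s_j^*(n))_{i\ne j}\,]$ has full column rank. Since $z^*=1/z$ on $\mathbb T$, this says exactly that no nonzero $f\in\mathcal F$ annihilates $S$.

For a row vector $g\in\mathbb C^d$, define $f_g\in\mathcal F$ by

$$f_g(z)=\|g\|^2-1+\sum_{i\ne j}g_ig_j^*\,z_i/z_j . \tag{1}$$

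Then $f_g(s)=|gs|^2-1$ for $s\in\mathbb T^d$.

**Lemma 1:** If no nonzero polynomial of the form (1) annihilates $S$, then the mixture is identifiable.

*Proof:* Suppose that $gS$ has all its entries in $\mathbb T$. Then $f_g$ annihilates $S$, so $\|g\|=1$ and $g_ig_j^*=0$ for $i\ne j$. Thus $g$ has a single nonzero entry, of modulus 1.

If $hS=0$, this applies to $g=[1,0,\dots,0]+th$ for every $t$, and $\|g\|=1$ forces $h=0$. Hence $S$ and $X$ have rank $d$.

Now let $X=BZ$. Both factors have rank $d$, so $Z=GS$ with $G=B^\dagger A$ invertible, where $B^\dagger$ is a left inverse of $B$. The first paragraph applies to each row of $G$, which gives $G=P\Lambda$. Finally, $AS=BGS$ gives $A=BG$. ∎

## III. Identifiability With Finitely Many Samples

We recall some terminology. Let $K$ be a subfield of $\mathbb C$, and write $K(y_1,\dots,y_r)$ for the field generated by $K$ and the numbers $y_i$. A number is *algebraic* over $K$ if it is a root of a nonzero polynomial over $K$. The numbers $y_1,\dots,y_r$ are *algebraically independent* over $K$ if no nonzero polynomial over $K$ vanishes at $(y_1,\dots,y_r)$. Equivalently, no $y_i$ is algebraic over $K(y_1,\dots,y_{i-1})$.

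The following textbook fact [13, Ch. VIII, §1] is the analog of the statement that $q$ vectors cannot span more than $q$ independent ones.

**Exchange lemma:** If $y_1,\dots,y_r$ are algebraically independent over $\mathbb Q$ and each is algebraic over $\mathbb Q(u_1,\dots,u_q)$, then $r\le q$.

We say that a Laurent polynomial *has $k$ parameters* if its coefficients lie in $\mathbb Q(t_1,\dots,t_k)$ for some complex numbers $t_1,\dots,t_k$. These numbers are arbitrary and may depend on $S$.

**Lemma 2:** For continuous sources, with probability 1, no nonzero Laurent polynomial with fewer than $N$ parameters annihilates $S$.

*Proof:* Reveal the $Nd$ symbols one at a time. Only countably many numbers are algebraic over the field generated by the symbols already revealed, and the next symbol avoids them with probability 1. So the symbols are almost surely algebraically independent over $\mathbb Q$. Fix such an $S$.

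Let a nonzero $f$ with coefficients in $K=\mathbb Q(t_1,\dots,t_k)$ annihilate $S$. After clearing denominators, $f(s(n))=0$ shows that some entry of $s(n)$ is algebraic over the field generated by $K$ and the other $d-1$ entries. Discard one such entry from each sample. All $Nd$ symbols are then algebraic over the field generated by $t_1,\dots,t_k$ and the $N(d-1)$ remaining symbols. By the exchange lemma,

$$Nd\le k+N(d-1),$$

that is, $k\ge N$. ∎

The main theorem follows. Parts a) and b) are Theorem 4 and Lemma 5 of [4].

**Theorem 3:** Let $X=AS$, where $A$ has full column rank and $S\in\mathbb T^{d\times N}$.

a) If $S$ is persistently exciting, then the mixture is identifiable.

b) If the sources are continuous and $N\ge d(d-1)+1$, then with probability 1, $S$ is persistently exciting and hence the mixture is identifiable.

c) If the sources are continuous and $N\ge2d$, then the mixture is identifiable with probability 1.

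*Proof:* a) Every $f_g$ lies in $\mathcal F$, so Lemma 1 applies.

b) A nonzero $f\in\mathcal F$ can be scaled so that one coefficient equals 1. It then has $d(d-1)$ parameters, and Lemma 2 applies.

c) Multiplying $g$ by a phase does not change $f_g$, so we may take $g_1$ real. Then $f_g$ has the $2d-1$ parameters $g_1,g_2,g_2^*,\dots,g_d,g_d^*$. Apply Lemmas 2 and 1. ∎

The exceptional sets in b) and c) are null for uniform phases. Both conclusions therefore hold also for dependent symbols whose $Nd$ phases have a joint density.

The infinite-sample result [4, Theorem 2] is a consequence of a). Indeed, only the zero element of $\mathcal F$ vanishes on a dense subset of $\mathbb T^d$. Since $\mathcal F$ has finite dimension, a dense sequence of samples has a persistently exciting initial segment.

## IV. Optimality of the Sample Size

By Theorem 3, a sufficient number of samples for continuous sources is

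$$N_d=\min\{2d,\ d(d-1)+1\}.$$

Thus $N_1=1$, $N_2=3$, and $N_d=2d$ for $d\ge3$. The number $2d$ is also the threshold for recovering almost every signal in complex phase retrieval [14]. That result does not settle the present question, in which the vectors to be recovered are coordinate vectors.

**Proposition 4:** If the symbols are independent and uniform on $\mathbb T$ and $1\le N<N_d$, then identifiability fails with positive probability.

*Proof:* Suppose that $g$ has at least two nonzero entries and that $gS$ has all its entries in $\mathbb T$. Choose $i$ with $g_i\ne0$, and let $G$ be the identity matrix with row $i$ replaced by $g$. The factorization $X=(AG^{-1})(GS)$ then violates identifiability. It suffices to find such a $g$ for every $S$ in a nonempty open set. Deleting samples preserves $g$, so we may assume $N=N_d-1$.

For $d=2$, let $a$ and $b$ be the two ratios $s_1(n)/s_2(n)$. Choose $c\notin\{0,a\}$ equidistant from $a$ and $b$, and take

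$$g=[1,-c]/|a-c| . \tag{2}$$

For $d\ge3$, let $W$ be the set of vectors in $\mathbb T^d$ whose entries sum to 1, and let $\omega$ be a primitive $(d-1)$th root of unity. For every $u\in\mathbb T$, the set $W$ contains all permutations of

$$[u,-u,-\omega,\dots,-\omega^{d-2}]^T .$$

Subtracting the vectors for $u$ and $-u$ shows that the real span of $W$ contains every $u(e_i-e_j)$, where the $e_i$ are the coordinate vectors. It therefore contains the zero-sum subspace, which has real dimension $2d-2$. Since $W$ lies outside that subspace, it contains $2d-1$ vectors that are linearly independent over $\mathbb R$. Take them as the columns of $S_0$, and put $g_0=[1,\dots,1]$.

The map $(g,S)\mapsto(|gs(n)|^2-1)_{n=1}^{2d-1}$ vanishes at $(g_0,S_0)$. Its derivative in $g$ at that point is $h\mapsto2\operatorname{Re}(hS_0)$, which is onto $\mathbb R^{2d-1}$ by the independence of the columns. By the implicit function theorem, every $S$ near $S_0$ admits a solution $g$ near $g_0$. All entries of this $g$ are nonzero. ∎

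## V. Persistence of Excitation for Finite Alphabets

Lemma 2 does not apply to discrete symbols. For these, we combine the quadratic equation used in [4, Lemma 5] with the standard technique of exposing one row of a random matrix at a time.

**Proposition 5:** Suppose that the symbols are independent and that each takes any single value with probability at most $\delta<1/2$. Put $m=d(d-1)$ and $\rho=1-(1-\delta)(1-2\delta)$. For $N>m$,

$$\Pr(S\text{ is not persistently exciting})\le\binom Nm\rho^{N-m}. \tag{3}$$

*Proof:* We first show that a fixed nonzero $f\in\mathcal F$ vanishes at a sample $s$ with probability at most $\rho$. This is clear if $f$ is constant, so let $\alpha_{ij}\ne0$. Then $s_if(s)$ is a polynomial of degree at most 2 in $s_i$, and the coefficient of $s_i^2$ is $\sum_{l\ne i}\alpha_{il}/s_l$. With the other entries fixed, this coefficient vanishes for at most one value of $s_j$. When it is nonzero, $f$ vanishes for at most two values of $s_i$. Hence $\Pr(f(s)\ne0)\ge(1-\delta)(1-2\delta)$.

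Let $\mathcal F_n$ be the subspace of $\mathcal F$ that vanishes on the first $n$ samples. Call step $n$ *idle* if $\mathcal F_n=\mathcal F_{n-1}\ne\{0\}$. Given the earlier samples, a step is idle with probability at most $\rho$. Since $\dim\mathcal F_0=m+1$, the event $\mathcal F_N\ne\{0\}$ requires at least $N-m$ idle steps. A union bound over their positions gives (3). ∎

For uniform $L$-ary phase-shift keying ($L$-PSK) with $L\ge3$, we may take $\delta=1/L$. The sources of [4, Sec. V-B] satisfy $E(s_i)=E(s_i^2)=0$, so for every $a\in\mathbb T$,

$$9\Pr(s_i=a)\le E\,|1+a^*s_i+(a^*s_i)^2|^2=3 .$$

For these sources (3) holds with $\rho=7/9$, which replaces the subexponential bound of that section by an exponential one.

Bound (3) does not give the rate $L^{-(N-1)}$ for fixed $N$ stated in [4, Sec. V-C], and that rate cannot hold in general. For $d=2$ and uniform $L$-PSK symbols, the ratios $s_1(n)/s_2(n)$ take exactly two values with probability $\binom L2(2^N-2)L^{-N}$. For fixed $N\ge3$ this is of order $L^{-(N-2)}$, and on this event (2) yields a second CM factorization.

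## VI. Conclusion

For independent continuous-alphabet symbols, an equation satisfied by $N$ samples almost surely needs at least $N$ parameters. Applied to noise-free, full-column-rank CM mixtures, this fact gives both the sample size $d(d-1)+1$ of [4] and the sample size $2d$ proposed in [3]. For uniform phases, the smaller of the two is the exact threshold for almost sure identifiability. These results concern uniqueness only and do not address noise sensitivity or the computation of the factors.

## Appendix: Proof of the Exchange Lemma

We give the classical argument. Consider the sets $U\subset\mathbb C$ with at most $q$ elements such that every $y_i$ is algebraic over $\mathbb Q(U)$, and choose one containing as many of the $y_i$ as possible. Suppose that it omits $y=y_j$. Take a minimal $V\subseteq U$ such that $y$ is algebraic over $\mathbb Q(V)$. By independence, $V$ has an element $u$ that is not among the $y_i$. Put $K=\mathbb Q(V\setminus\{u\})$. Clearing denominators gives a nonzero $R\in K[Y,T]$ with $R(y,u)=0$. By minimality, $y$ is not algebraic over $K$, so $R(y,T)$ is a nonzero polynomial and $u$ is algebraic over $K(y)$. Since algebraic extensions are transitive, replacing $u$ by $y$ in $U$ gives an admissible set containing one more $y_i$. This contradiction shows that $U$ contains every $y_i$, so $r\le q$. ∎
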